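# Selection of exposed solutions by Newton trajectories and a damped Newton method for monotone SOCCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen reformulated the second-order cone complementarity problem (SOCCP) as an equation $\Phi_\tau=0$, $0<\tau<4$, and analyzed Newton's method near an isolated, strictly complementary solution. We ask which solution the Newton directions lead to when there are many. The problem is assumed monotone and solvable. A starting point is called regular if every block of its residual is invertible; for analytic, strictly feasible problems, almost every point is regular.

We show that the Newton trajectory from a regular point is bounded, and that its accumulation points maximize over the solution set a linear function given by the initial residual. Almost every such trajectory therefore converges to an exposed solution. For affine problems that have a strictly complementary solution, the limit is strictly complementary exactly when this linear function is constant on the solution set.

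We then give a line search along the unmodified Newton directions. For analytic data, almost every regular starting point, and a tolerance small enough for that point, the iterates converge to an exposed solution. Under a local error bound they do so with any prescribed Q-order below two, even if the limit is neither isolated nor strictly complementary.

**Key words.** Second-order cone, complementarity, Newton trajectory, nonisolated solution, exposed point, superlinear convergence.

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$, where $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$. Given continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, the SOCCP asks for $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

By "monotone and solvable" we mean the following condition, which is in force throughout.

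**Condition M.** The inequality $\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge0$ holds for all $\zeta,\zeta'$, the mapping $s:=F+G$ is a diffeomorphism of $\mathbb R^n$, and the solution set $\mathcal S$ is nonempty.

The first two requirements hold in both standard cases. One is $G(\zeta)=\zeta$ with $F$ monotone. The other is the KKT system of $\min\{f(x):Ax=b,\ x\in\mathcal K\}$, with $f$ convex and $C^2$, written as in [2]:

$$F(\zeta)=x^0+P\zeta,\qquad G(\zeta)=\nabla f(F(\zeta))-(I-P)\zeta .$$

Here $Ax^0=b$ and $P$ is the orthogonal projector onto $\ker A$. The mapping $s$ is a diffeomorphism because $Ps$ is a strongly monotone function of $P\zeta$, after which $(I-P)s$ determines $(I-P)\zeta$.

Pan and Chen [15] studied the following extension of the Kanzow–Kleinmichel functions [11]:

$$\phi_\tau(x,y)=\big[(x-y)^2+\tau\,x\circ y\big]^{1/2}-(x+y),\qquad 0<\tau<4 .$$

The value $\tau=2$ gives the Fischer–Burmeister function. The mapping $\Phi_\tau$ with blocks $\phi_\tau(F_i(\zeta),G_i(\zeta))$ vanishes exactly on $\mathcal S$. The superlinear convergence theorem of [15] assumes that the limit is strictly complementary, together with a condition that makes it isolated. For the slowest test problem in [15], the solution is reported to violate strict complementarity.

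This raises a question. When solutions are not unique, strict complementarity of the limit depends on the method as well as on the problem. *Which solution do the Newton directions of $\Phi_\tau$ select?*

For other methods much is known. Interior-point methods approach maximally complementary solutions [10], and a recent first-order method for semidefinite programs selects a strictly complementary solution whenever one exists [5].

For Newton-type methods, the available results are of three kinds. Strict complementarity can be dropped under conditions that still force an isolated solution [14]. Fast convergence to nonisolated solutions is obtained by changing the subproblem under an error bound [7, 20], or, for polyhedral projection, by adding an extreme-point correction [4]. Finally, particular solutions at which the error bound fails are known to attract Newton-type iterates locally [8]. We know of no global selection rule for $\Phi_\tau$.

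We first consider the Newton trajectory, which damped Newton steps approximate [3]. It is the curve

$$\Phi_\tau(\zeta(t))=t\,\Phi_\tau(\zeta^0),\qquad 0<t\le1. \tag{2}$$

Call $\zeta^0$ *regular* if all blocks of $\Phi_\tau(\zeta^0)$ are invertible. For such points, Theorem 4.1 shows that every accumulation point as $t\downarrow0$ solves

$$\max\big\{\langle-\Phi_\tau(\zeta^0),\,F(\zeta)+G(\zeta)\rangle:\ \zeta\in\mathcal S\big\}. \tag{3}$$

The limit is thus almost always an exposed solution. For affine problems with more than one solution it is almost never strictly complementary, and Theorem 4.2 identifies the exceptions exactly.

Theorem 5.1 carries the selection over to a damped Newton iteration. For analytic data, almost every regular start and a sufficiently small line search tolerance, an error bound then gives Q-order $1+\kappa$ for any chosen $\kappa\in(0,1)$. The iteration uses no regularization and no correction step. Its line search differs from the one in [15], and we make no claim about the Armijo rule with unit trial steps.

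Several ideas have earlier sources. The mechanism behind (3) is the one for directional limits of subgradients in [18, Theorem 24.6]. Lemma 3.1 identifies (2) with a shifted, weighted central path; limits of such paths in linear programming are studied in [13]. The appendix uses a generic active manifold in the spirit of [1].

In what follows, $\theta:=\tau/4$, Jordan operations on $\mathbb R^n$ act blockwise, and $C$ is a constant that may change from line to line. "Analytic" means real analytic, and "almost every" refers to Lebesgue measure.

## 2 Preliminaries

The Jordan product on $\mathbb R^l$ is $a\circ b=(a^Tb,\ a_1b_2+b_1a_2)$, with unit $e=(1,0)$. The matrix $L_a$ of $b\mapsto a\circ b$ is symmetric. It is positive semidefinite for $a\in\mathcal K^l$ and positive definite for $a\in\operatorname{int}\mathcal K^l$.

A vector $a$ is invertible if $\det a=a_1^2-\|a_2\|^2\ne0$, or equivalently if $a^2\in\operatorname{int}\mathcal K^l$. If $a$ is on the boundary of $\mathcal K^l$, then $a\circ c=0$ for some nonzero idempotent $c$. On $\operatorname{int}\mathcal K^l$, the square root is analytic and inversion reverses the cone order.

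**Lemma 2.1** [9, Proposition 3.4] *Let $z\in\operatorname{int}\mathcal K^l$ and $z^2-a^2-b^2\in\operatorname{int}\mathcal K^l$. Then $L_z^2\succ L_a^2+L_b^2$ and $z-a\in\operatorname{int}\mathcal K^l$.*

By continuity, $z\in\mathcal K^l$ and $z^2-a^2\in\mathcal K^l$ imply $z-a\in\mathcal K^l$. The next facts are familiar from interior-point theory; see [19] for the matrix version of (b).

**Lemma 2.2** *Let $a,b\in\operatorname{int}\mathcal K^l$.*

**(a)** *If $a\circ u\in\mathcal K^l$, then $u\in\mathcal K^l$.*

**(b)** *If $a\circ b\in\mathcal K^l$, then $L_aL_b+L_bL_a\succ O$.*

**Proof.** The case $l=1$ is trivial, so let $l\ge2$.

(a) If $\lambda$ is a spectral value of $u$ with idempotent $c$, then $0\le\langle a\circ u,c\rangle=\lambda\langle a,c\rangle$. Hence $\lambda\ge0$.

(b) With $J=\operatorname{diag}(1,-I)$, multiplication gives

$$L_aL_b+L_bL_a=L_{a\circ b}+B(a,b),\qquad B(a,b):=ab^T+ba^T-(a^TJb)J .$$

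Since $B$ is bilinear and $B(e,e)=I$, it suffices to show that $B\succeq O$ on pairs of extreme rays. Such a pair is generated by $(1,u+w)$ and $(1,u-w)$, where $u\perp w$ and $\|u\|^2+\|w\|^2=1$. Given $v=(v_1,v_2)$, put $\xi=u^Tv_2/\|u\|$, or $\xi=0$ if $u=0$. Bessel's inequality gives $\|w\|^2\|v_2\|^2-(w^Tv_2)^2\ge\|w\|^2\xi^2$. Therefore

$$\tfrac12v^TBv=(v_1+u^Tv_2)^2-(w^Tv_2)^2-\|w\|^2(v_1^2-\|v_2\|^2)\ge(\|u\|v_1+\xi)^2\ge0 .\qquad\square$$

The function $\phi_\tau$ is strongly semismooth [15, Proposition 3.1], and this property survives composition with $C^2$ mappings. If a locally Lipschitz mapping $T$ is strongly semismooth at a zero $p$, then (see [17])

$$T(p+v)-T'(p;v)=O(\|v\|^2),\qquad T(p+v)-T'(p+v)v=O(\|v\|^2), \tag{4}$$

where the second estimate is taken over points of differentiability.

Section 5 also uses globally subanalytic functions [6]. This class contains the semialgebraic functions and the restrictions of analytic functions to closed balls. It is closed under first-order definitions, including limits, derivatives and finite suprema. Each such function on an open set is continuous off a closed subset of smaller dimension. We need Puiseux's theorem with parameters in the following form.

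**Lemma 2.3** [16] *Let $U\subset\mathbb R^n$ be an open ball, and let $\Sigma:(0,1]\times U\to\mathbb R^n$ be bounded and globally subanalytic. There are an integer $N\ge1$ and a relatively closed null set $U_0\subset U$ such that $(u,\rho)\mapsto\Sigma(u^N,\rho)$, defined for $u>0$, extends analytically to a neighborhood of $(0,\rho^0)$ for every $\rho^0\in U\setminus U_0$.*

## 3 Properties of the residual mapping

It is convenient to rescale $\phi_\tau$. For $x,y\in\mathbb R^l$, put

$$z=\phi_\tau(x,y)+x+y,\qquad r=-\frac{\phi_\tau(x,y)}{2(1-\theta)},\qquad \hat x=x-r,\qquad \hat y=y-r .$$

Then $z\in\mathcal K^l$ and

$$z^2=\theta(x+y)^2+(1-\theta)(x-y)^2=\big(x+(2\theta-1)y\big)^2+4\theta(1-\theta)y^2 . \tag{5}$$

**Lemma 3.1** *The following hold for all $x,y\in\mathbb R^l$.*

**(a)** *We have $\hat x,\hat y\in\mathcal K^l$ and $\hat x\circ\hat y=\theta r^2$.*

**(b)** *Suppose that $r$ is invertible, or that both $x$ and $y$ are. Then $z,\hat x,\hat y\in\operatorname{int}\mathcal K^l$, and $r$ is analytic near $(x,y)$. Its derivative $\dot r$ in the direction $(\dot x,\dot y)$ satisfies $z\circ\dot r=\hat y\circ\dot x+\hat x\circ\dot y$.*

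**Proof.** (a) Since $2(1-\theta)\hat y=z-(x+(2\theta-1)y)$, equation (5) and Lemma 2.1 give $\hat y\in\mathcal K^l$. By symmetry, $\hat x\in\mathcal K^l$. Now square $z=x+y-2(1-\theta)r$ and compare with $z^2=(x+y)^2-4(1-\theta)x\circ y$. This yields

$$x\circ y=(x+y)\circ r-(1-\theta)r^2, \tag{6}$$

which is the stated identity.

(b) If $x$ and $y$ are invertible, the three vectors are interior by (5) and Lemma 2.1.

Suppose instead that $r$ is invertible, and let $c$ be a nonzero idempotent. Then $\langle\hat x\circ\hat y,c\rangle=\theta\langle r^2,c\rangle>0$, so $\hat x\circ c\ne0$ and $\hat y\circ c\ne0$. If $z\circ c=0$, then (5) gives $\langle x+y,L_c(x+y)\rangle=0$. Hence $(x+y)\circ c=0$ and $r\circ c=0$, contradicting $\langle r^2,c\rangle>0$. So all three vectors are interior.

Analyticity follows because $z^2$ is interior. Differentiating (6) gives the formula for $\dot r$. $\square$

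Define

$$R(\zeta):=-\frac{\Phi_\tau(\zeta)}{2(1-\theta)} .$$

The mappings $R$ and $\Phi_\tau$ have the same Newton directions. From now on, $\hat x=F(\zeta)-R(\zeta)$ and $\hat y=G(\zeta)-R(\zeta)$. The next result shows that $R$ is monotone in the variable $s$. In the limit $\tau=0$, part (a) is the firm nonexpansiveness underlying Douglas–Rachford splitting [12].

**Proposition 3.1** *Let $\zeta,\zeta'\in\mathbb R^n$ and $\zeta^*\in\mathcal S$, and write $x^*=F(\zeta^*)$, $y^*=G(\zeta^*)$. Then*

**(a)** $\langle R(\zeta)-R(\zeta'),s(\zeta)-s(\zeta')\rangle\ge(1-\theta)\|R(\zeta)-R(\zeta')\|^2$;

**(b)** $0\le\langle\hat x,y^*\rangle+\langle\hat y,x^*\rangle\le\langle R(\zeta),s(\zeta)-s(\zeta^*)\rangle$.

**Proof.** (a) For $\epsilon>0$, the mapping $(a,b)\mapsto w=(a^2+b^2+\epsilon e)^{1/2}$ has Jacobian $L_w^{-1}[L_a\ \ L_b]$, whose norm is at most one by Lemma 2.1. The mapping is therefore nonexpansive, also in the limit $\epsilon=0$. Let $\Delta$ denote the difference of values at $\zeta$ and $\zeta'$. By (5),

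$$\|\Delta z\|^2\le\theta\|\Delta F+\Delta G\|^2+(1-\theta)\|\Delta F-\Delta G\|^2\le\|\Delta s\|^2 .$$

Substituting $\Delta z=\Delta s-2(1-\theta)\Delta R$ proves (a).

(b) Lemma 3.1(a) gives the first inequality, and also $\langle\hat x,\hat y\rangle=\theta\|R\|^2$. The second follows from

$$0\le\langle\hat x+R-x^*,\hat y+R-y^*\rangle=\langle R,s(\zeta)-s(\zeta^*)\rangle-\langle\hat x,y^*\rangle-\langle\hat y,x^*\rangle-(1-\theta)\|R\|^2.\qquad\square$$

Thus $T:=R\circ s^{-1}$ is monotone and Lipschitz continuous, and its zero set $Q:=s(\mathcal S)$ is closed and convex. We call a solution $\zeta$ *exposed* if $s(\zeta)$ is an exposed point of $Q$.

By (b), the sets $F(\mathcal S)$ and $G(\mathcal S)$ are orthogonal, so $Q$ is linearly isomorphic to the set of solution pairs $(F(\zeta),G(\zeta))$. For a linear cone program, an exposed solution consists of an exposed primal optimal point and an exposed dual optimal slack.

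Let $\mathcal D$ be the open set of regular points, and let $\mathcal V=R(\mathcal D)$.

**Proposition 3.2** *The sets $\mathcal D$ and $\mathcal V$ have the following properties.*

**(a)** *The set $\mathcal V$ is open, and $R:\mathcal D\to\mathcal V$ is a diffeomorphism.*

**(b)** *If $F,G$ are analytic and none of the functions $\det F_i$, $\det G_i$ vanishes identically, then almost every point is regular. This applies in particular to strictly feasible analytic problems.*

**(c)** *We have $t\mathcal V\subset\mathcal V$ for $0<t\le1$. Every $\rho^0\in\mathcal V$ is the center of a ball $U$ such that $Z(t,\rho):=R^{-1}(t\rho)$ is bounded on $(0,1]\times\overline U$.*

**Proof.** (a) Let $\zeta\in\mathcal D$ and $R'(\zeta)d=0$. Put $\dot x=F'(\zeta)d$, $\dot y=G'(\zeta)d$ and $v_i=L_{\hat x_i}^{-1}\dot x_i$. By Lemma 3.1(b), $L_{\hat x_i}\dot y_i=-L_{\hat y_i}\dot x_i$. Hence

$$0\le\langle\dot x,\dot y\rangle=-\sum_i\langle v_i,L_{\hat y_i}L_{\hat x_i}v_i\rangle .$$

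Lemma 2.2(b) forces $v=0$. Then $\dot x=\dot y=0$, so $d=0$. Thus $R$ is a local diffeomorphism on $\mathcal D$.

Suppose that $R(\zeta')=R(\zeta)$, and put $u=s(\zeta')-s(\zeta)$. For small $\epsilon>0$ there are points $\zeta_\epsilon\to\zeta$ with $R(\zeta_\epsilon)=R(\zeta)+\epsilon u$. Proposition 3.1(a) gives $\langle u,s(\zeta_\epsilon)-s(\zeta')\rangle\ge0$. In the limit $u=0$, which proves injectivity.

(b) Outside a closed null set, all $F_i$ and $G_i$ are invertible, and the argument in (a) makes $R$ a local diffeomorphism there. The vectors with a noninvertible block form a null set. Their preimage is therefore null.

(c) Choose $\delta>0$ so that $\mathcal V$ contains the closed ball of radius $2\delta$ about $\rho^0$, and let $U$ have radius $\delta$. Fix $q^*\in Q$. Suppose that $T(q)=t\rho$ with $\rho\in\overline U$ and $0<t\le1$. Then $\langle\rho,q-q^*\rangle\ge0$.

For $\|u\|\le\delta$, the points $q'=T^{-1}(\rho+u)$ lie in a fixed compact set. Monotonicity gives $\langle(1-t)\rho+u,q'-q\rangle\ge0$, and so

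$$\langle u,q-q^*\rangle\le\langle(1-t)\rho+u,\,q'-q^*\rangle\le C .$$

Thus $\|q-q^*\|\le C/\delta$. The set $\{t\in(0,1]:t\rho\in\mathcal V\}$ contains $1$, is relatively open by (a), and is relatively closed by this bound. It therefore equals $(0,1]$. $\square$

## 4 Limits of Newton trajectories

For regular $\zeta^0$, the curve (2) is $\zeta(t)=Z(t,R(\zeta^0))$. After the substitution $t=\exp(-\lambda)$, it solves $d\zeta/d\lambda=-\Phi_\tau'(\zeta)^{-1}\Phi_\tau(\zeta)$. Let

$$h(\rho):=\sup_{q\in Q}\langle\rho,q\rangle .$$

The subdifferential $\partial h(\rho)$ is the set of maximizers.

**Lemma 4.1** *Suppose that $\zeta^j\to\bar\zeta$ and $R(\zeta^j)=t_j\rho^j$, where $t_j\downarrow0$ and $\rho^j\to\rho$. Then $\bar\zeta\in\mathcal S$ and $s(\bar\zeta)\in\partial h(\rho)$.*

**Proof.** Continuity gives $R(\bar\zeta)=0$. By Proposition 3.1(b), $\langle\rho^j,s(\zeta^j)-q\rangle\ge0$ for every $q\in Q$. Now pass to the limit. $\square$

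**Theorem 4.1** *Let Condition M hold and let $\tau\in(0,4)$.*

**(a)** *For every regular $\zeta^0$, the trajectory (2) exists, is unique and is bounded. All its accumulation points as $t\downarrow0$ solve (3).*

**(b)** *For almost every regular $\zeta^0$, problem (3) has a unique solution. This solution is exposed, and the trajectory converges to it.*

**Proof.** Part (a) follows from Proposition 3.2 and Lemma 4.1. It shows that the convex function $h$ is finite on the open set $\mathcal V$. Hence $h$ is differentiable almost everywhere on $\mathcal V$ [18, Theorem 25.5], and at such points the maximizer is unique. The diffeomorphism $R^{-1}:\mathcal V\to\mathcal D$ preserves null sets, which gives (b). $\square$

Neither $\mathcal S$ nor the level sets of $\|\Phi_\tau\|$ need be bounded in this theorem.

For the rest of this section, let $F,G$ be affine and let $\zeta^*$ be a *strictly complementary* solution. This means that $x^*=F(\zeta^*)$ and $y^*=G(\zeta^*)$ satisfy $x^*+y^*\in\operatorname{int}\mathcal K$. In each block, either one of $x_i^*,y_i^*$ is interior and the other is zero, or both are nonzero boundary vectors. Let $\mathcal B$ index the blocks of the second kind. For $\zeta\in\mathbb R^n$, set

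$$g_i=\langle\hat x_i,y_i^*\rangle+\langle\hat y_i,x_i^*\rangle\ge0 .$$

**Lemma 4.2** *The point $\zeta^*$ lies in the relative interior of $\mathcal S$. If $E$ is the affine hull of $\mathcal S$, then on every bounded set*

$$\operatorname{dist}(\zeta,E)\le C\Big(\|R(\zeta)\|+\sum_{i\notin\mathcal B}g_i+\sum_{i\in\mathcal B}\sqrt{g_i}\Big). \tag{7}$$

**Proof.** Let $V_x$ be the product of the spaces $\mathbb R^{n_i}$ for interior $x_i^*$ and $\mathbb Rx_i^*$ otherwise. Define $V_y$ likewise. These subspaces are orthogonal, and they are the spans of $\mathcal K\cap(y^*)^\perp$ and $\mathcal K\cap(x^*)^\perp$.

Put $E'=\{\zeta:F(\zeta)\in V_x,\ G(\zeta)\in V_y\}$. Since $F(\mathcal S)\perp G(\mathcal S)$, the solutions are exactly the points of $E'$ at which $F,G\in\mathcal K$. They include a neighborhood of $\zeta^*$ in $E'$. Hence $E'=E$, and the first assertion follows.

By linear algebra,

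$$\operatorname{dist}(\zeta,E)\le C\big(\|R(\zeta)\|+\operatorname{dist}(\hat x,V_x)+\operatorname{dist}(\hat y,V_y)\big).$$

If $y_i^*$ is interior, then $\|\hat x_i\|\le Cg_i$. If $i\in\mathcal B$, then $x_i^*$ and $y_i^*$ are positive multiples of $(1,a)$ and $(1,-a)$ with $\|a\|=1$. Writing $\hat x_i=(\xi_1,\xi_2)\in\mathcal K^{n_i}$, we get

$$\|\xi_2-\xi_1a\|^2\le2\xi_1(\xi_1-a^T\xi_2)\le Cg_i .$$

The same estimates apply to $\hat y$, and (7) follows. $\square$

**Theorem 4.2** *Let Condition M hold, let $F,G$ be affine, and suppose that a strictly complementary solution exists. For every regular $\zeta^0$ the trajectory converges. Its limit is strictly complementary if and only if*

$$\Phi_\tau(\zeta^0)\perp Q-Q. \tag{8}$$

*The regular points satisfying (8) form a possibly empty submanifold of codimension $\dim\mathcal S$.*

**Proof.** The trajectory is a bounded semialgebraic curve, so it converges. A strictly complementary limit is relatively interior to $\mathcal S$ by Lemma 4.2. An affine function maximized at such a point is constant on $\mathcal S$, which gives (8).

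Conversely, assume (8). Put $\rho=R(\zeta^0)$, and let $g=\sum_ig_i$ be evaluated at $\zeta(t)$. The affine function $\langle\rho,s(\cdot)-s(\zeta^*)\rangle$ vanishes on $E$. Since $g$ is bounded, Proposition 3.1(b) and (7) give

$$g\le Ct\operatorname{dist}(\zeta(t),E)\le Ct(t+\sqrt g).$$

Hence $g\le Ct^2$.

We finish with an argument of the type used in [10]. Choose $c>0$ with $\theta\rho^2-ce\in\mathcal K$. By Lemma 3.1,

$$\hat x\circ(\hat y-ct^2\hat x^{-1})=t^2(\theta\rho^2-ce)\in\mathcal K .$$

Lemma 2.2(a) gives $\hat y-ct^2\hat x^{-1}\in\mathcal K$, and symmetrically $\hat x-ct^2\hat y^{-1}\in\mathcal K$. Therefore

$$\langle(\hat x+\hat y)^{-1},x^*+y^*\rangle\le\langle\hat x^{-1},x^*\rangle+\langle\hat y^{-1},y^*\rangle\le\frac{g}{ct^2}\le C .$$

As $x^*+y^*$ is interior, $(\hat x+\hat y)^{-1}$ stays bounded. The limit of $\hat x+\hat y$ is thus interior, as required. The last assertion follows from Proposition 3.2(a). $\square$

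We say that the *error bound* holds at $\bar\zeta\in\mathcal S$ if

$$\operatorname{dist}(\zeta,\mathcal S)\le C\|R(\zeta)\|\quad\text{for all $\zeta$ near }\bar\zeta. \tag{9}$$

The next result shows that this can hold at exposed solutions of curved solution sets. It covers every solution of a strictly feasible system $Ax=b$, $x\in\mathcal K$ with $f=0$, since then $\mathcal B=\emptyset$.

**Proposition 4.1** *Under the assumptions of Theorem 4.2, the error bound holds at every solution $\bar\zeta$ with $F_i(\bar\zeta)\ne0$ and $G_i(\bar\zeta)\ne0$ for all $i\in\mathcal B$.*

**Proof.** Let $\zeta$ be near $\bar\zeta$, let $\zeta'$ be the nearest solution, and put $\delta=\|\zeta-\zeta'\|$. Proposition 3.1(b) gives $g_i\le C\|R\|$ for all $i$.

For $i\in\mathcal B$, the vectors $F_i(\zeta')$ and $G_i(\zeta')$ are multiples of $x_i^*$ and $y_i^*$, with factors bounded away from zero. Applying Proposition 3.1(b) with $\zeta'$ therefore gives $g_i\le C\|R\|\delta$ for these blocks. By (7),

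$$\epsilon:=\operatorname{dist}(\zeta,E)+\|R\|\le C\big(\|R\|+\sqrt{\|R\|\delta}\big).$$

At the projection $\zeta''$ of $\zeta$ onto $E$, the values of $F$ and $G$ lie in $V_x$ and $V_y$, within $O(\epsilon)$ of $\mathcal K$. For large $C$ we thus have $F(\zeta'')+C\epsilon x^*\in\mathcal K$ and $G(\zeta'')+C\epsilon y^*\in\mathcal K$. So $(\zeta''+C\epsilon\zeta^*)/(1+C\epsilon)$ is a solution. This gives $\delta\le C\epsilon$, and hence $\delta\le C\|R\|$. $\square$

## 5 Algorithm and convergence results

By Lemma 4.1, the limit is governed by the direction of the residual. The line search below keeps the total change in that direction small.

**Algorithm 5.1:**

**Step 0.** Choose a regular $\zeta^0$ and parameters $\kappa,\beta\in(0,1)$, $\sigma\in(0,1-\kappa)$, $\eta>0$. Set $t_0=1$ and $k=0$.

**Step 1.** Solve $\Phi_\tau'(\zeta^k)d^k=-\Phi_\tau(\zeta^k)$.

**Step 2.** Put $\bar\alpha_k=1-\frac12t_k^\kappa$. Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which

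$$\|R(\zeta^k+\alpha d^k)-(1-\alpha)R(\zeta^k)\|\le\eta\,\alpha(1-\alpha)\,t_k^{1+\sigma}. \tag{10}$$

**Step 3.** Set $\zeta^{k+1}=\zeta^k+\alpha_kd^k$ and $t_{k+1}=(1-\alpha_k)t_k$. Increase $k$ by one and return to Step 1.

The usual proof of fast convergence needs bounded inverse Jacobians, which cannot be assumed near nonisolated solutions. The following estimate takes their place. Its proof is in the appendix.

**Proposition 5.1** *Let $F,G$ be analytic. Almost every $\rho^0\in\mathcal V$ is the center of a ball $U$ with the following properties.*

**(a)** *The function $h$ is analytic on $U$.*

**(b)** *Suppose that the error bound holds at $s^{-1}(\nabla h(\rho^0))$. Then there are $C,\bar t>0$ such that, for $\rho\in U$, $0<t\le\bar t$ and $0\le\alpha\le1$, the Newton direction $d$ at $\zeta=Z(t,\rho)$ satisfies*

$$\|d\|\le Ct,\qquad\|R(\zeta+\alpha d)-(1-\alpha)R(\zeta)\|\le Ct^2. \tag{11}$$

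**Theorem 5.1** *Let Condition M hold. In each statement below, $\eta$ is smaller than a positive threshold that depends on the problem, the other parameters and $\zeta^0$.*

**(a)** *For every regular $\zeta^0$, Algorithm 5.1 is well defined, the sequence $\{\zeta^k\}$ is bounded, and $t_k\to0$. There is a vector $\rho^\infty$ with $\|\rho^\infty-R(\zeta^0)\|\le\eta/\sigma$ such that every accumulation point maximizes $\langle\rho^\infty,s(\cdot)\rangle$ over $\mathcal S$.*

**(b)** *Let $F,G$ be analytic. For almost every regular $\zeta^0$, the sequence converges to an exposed solution $\zeta^\infty$. Moreover $\|\zeta^\infty-\bar\zeta\|=O(\eta)$, where $\bar\zeta$ is the unique solution of (3).*

**(c)** *If, in (b), the error bound holds at $\bar\zeta$, then for all large $k$ we have $\alpha_k=\bar\alpha_k$ and*

$$\|\zeta^{k+1}-\zeta^\infty\|\le C\|\zeta^k-\zeta^\infty\|^{1+\kappa}.$$

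**Proof.** (a) Put $\rho^k=R(\zeta^k)/t_k$. Let $U$ be the ball about $\rho^0$ from Proposition 3.2(c), and take $\eta/\sigma$ smaller than its radius. At a regular iterate the left side of (10) is $o(\alpha)$, so the line search terminates. Dividing (10) by $t_{k+1}$ and using $1-(1-\alpha)^\sigma\ge\sigma\alpha$, we obtain

$$\|\rho^{k+1}-\rho^k\|\le\eta\alpha_kt_k^\sigma\le\frac\eta\sigma\big(t_k^\sigma-t_{k+1}^\sigma\big).$$

By induction, $\rho^k\in U$ and $\zeta^k=Z(t_k,\rho^k)$ is regular for all $k$. Hence the iterates are bounded, and $\rho^k$ converges to some $\rho^\infty$ within $\eta/\sigma$ of $\rho^0$.

Suppose that $t_k\ge t_*>0$ for all $k$. The iterates then stay in the compact set $Z([t_*,1]\times\overline U)\subset\mathcal D$, on which the left side of (10) is $o(\alpha)$ uniformly. The steps $\alpha_k$ are then bounded away from zero, which forces $t_k\to0$, a contradiction. So $t_k\to0$, and Lemma 4.1 applies.

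(b) Take $\rho^0$ as in Proposition 5.1, and shrink $U$ accordingly. Then $\partial h(\rho^\infty)$ is a singleton, so $\zeta^k\to\zeta^\infty=s^{-1}(\nabla h(\rho^\infty))$. The estimate holds because $s^{-1}\circ\nabla h$ is Lipschitz continuous near $\rho^0$.

(c) At $\alpha=\bar\alpha_k$, the right side of (10) is at least $\frac\eta4t_k^{1+\sigma+\kappa}$. Since $\sigma+\kappa<1$, estimate (11) shows that this step is eventually accepted. From then on $t_{k+1}=\frac12t_k^{1+\kappa}$, and

$$\|\zeta^k-\zeta^\infty\|\le\sum_{j\ge k}\|d^j\|\le Ct_k .$$

Conversely, $t_k\|\rho^k\|=\|R(\zeta^k)\|\le C\|\zeta^k-\zeta^\infty\|$, and $\rho^\infty\ne0$. The error is thus comparable to $t_k$, which gives the stated order. $\square$

**Remark 5.1** **(i)** If $F,G$ are affine and $\mathcal S$ is not a singleton, Lemma 4.2 shows that the exposed limit in (b) is not strictly complementary.

**(ii)** In (c), $\|d^k\|=O(\|\Phi_\tau(\zeta^k)\|)$ and $\|\Phi_\tau(\zeta^{k+1})\|=o(\|\Phi_\tau(\zeta^k)\|)$. The late steps therefore also satisfy the descent test and the Armijo inequality of [15, Algorithm 6.1].

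The error bound in (c) cannot be replaced by the existence of a strictly complementary solution.

**Example 5.1** Identify $\mathcal K^3$ with the positive semidefinite $2\times2$ matrices, so that $\circ$ becomes the symmetrized product. Let

$$F(\zeta)=\begin{pmatrix}1&\zeta_3\\ \zeta_3&0\end{pmatrix},\qquad G(\zeta)=\begin{pmatrix}\zeta_1&0\\0&\zeta_2\end{pmatrix}.$$

Condition M holds, and almost every point is regular. The solution set is $\{(0,\zeta_2,0):\zeta_2\ge0\}$, and every solution except $0$ is strictly complementary. Since $h$ is finite on the open set $\mathcal V$, each $\rho\in\mathcal V$ has $\rho_{22}<0$. Hence *every* trajectory from a regular point converges to $0$.

Along $Z(t,\rho)$, the three entries of (6) give

$$\zeta_1=O(t),\qquad\rho_{22}\zeta_2+\rho_{12}\zeta_3=O(t),\qquad\zeta_2\zeta_3=t\rho_{12}+o(t).$$

For $\rho_{12}\ne0$, it follows that $\|Z(t,\rho)\|$ has exact order $\sqrt t$. Near almost every $\rho$, the expansion from Lemma 2.3 therefore starts with $t^{1/2}$, and the Newton direction is

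$$d=-t\,\partial_tZ=-\tfrac12\zeta+o(\|\zeta\|).$$

For almost every start and small $\eta$, we conclude that $\liminf_k\|\zeta^{k+1}\|/\|\zeta^k\|\ge\frac12$.

## 6 Conclusions

For a monotone, solvable SOCCP, the residual $-\Phi_\tau$ is a monotone function of $F+G$. As a result, the Newton trajectory from a regular point solves the secondary problem (3), and almost always ends at an exposed solution. For affine problems with several solutions, the Newton trajectories themselves thus lead almost always to a loss of strict complementarity. With analytic data and an error bound, Algorithm 5.1 is nevertheless superlinearly convergent from almost every regular start, provided that its tolerance is small enough.

Two questions remain open. The threshold for $\eta$ is not explicit, and we do not know whether one value serves almost all starting points. We have also not determined which solutions are selected when unit steps are allowed.

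## Appendix

### Proof of Proposition 5.1

**Proof.** We work in the variable $q=s(\zeta)$. Since $s^{-1}$ is analytic, the mapping $T=R\circ s^{-1}$ is strongly semismooth, and its restriction to any ball is globally subanalytic. Countably many balls from Proposition 3.2(c) cover $\mathcal V$, so it suffices to treat one of them. On it,

$$\Sigma(t,\rho):=s(Z(t,\rho))=T^{-1}(t\rho)$$

is bounded and globally subanalytic. Put $p(\rho)=\lim_{t\downarrow0}\Sigma(t,\rho)$. By Lemma 4.1, $p(\rho)\in\partial h(\rho)\subset Q$.

Almost every $\rho^0$ is the center of a ball $U$ on which the following three properties hold.

(P1) For some $N$, the mapping $\Sigma(u^N,\rho)$ extends analytically to $(-u_0,u_0)\times U$.

(P2) The Jacobian $p'$ has constant rank.

(P3) For all $\rho\in U$, $\|v\|\le1$ and $0\le\lambda\le1$, and with $q=p(\rho)+v$,

$$\|T(p(\rho)+\lambda v)-\lambda T(q)\|\le C\|v\|^2,\qquad\|T(q)-T'(q)v\|\le C\|v\|^2,$$

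where the second inequality is required only for $q\in s(\mathcal D)$.

Property (P1) is Lemma 2.3. For (P3), note that the least admissible constant at a fixed $\rho$ is finite, by (4) and the Lipschitz continuity of $T$. This constant and the rank of $p'(\rho)$ are globally subanalytic functions of $\rho$. Both are therefore continuous off a closed null set, which gives (P2) and (P3).

(a) The subgradient inequalities give

$$\langle p(\rho),v\rangle\le h(\rho+v)-h(\rho)\le\langle p(\rho+v),v\rangle .$$

Since $p$ is analytic on $U$, we get $\nabla h=p$. Thus $h$ is analytic and $p'$ is symmetric.

(b) Shrink $U$ so that the error bound holds on a neighborhood of $s^{-1}(p(U))$. At $q=\Sigma(t,\rho)$, differentiating $T(\Sigma)=t\rho$ gives

$$T'(q)^{-1}=t^{-1}\partial_\rho\Sigma,\qquad D:=-T'(q)^{-1}T(q)=-t\,\partial_t\Sigma .$$

Consequently, for every vector $v$,

$$v+D=-t^{-1}\,\partial_\rho\Sigma\,\big(T(q)-T'(q)v\big). \tag{12}$$

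The argument has four steps.

*Step 1: the fibers of $p$.* Let $\rho'\in U$. The fiber $\{\rho\in U:p(\rho)=p(\rho')\}$ is the intersection of $U$ with the normal cone to $Q$ at $p(\rho')$. It is therefore convex and closed in $U$. By (P2), it is also a manifold without boundary whose tangent space at $\rho'$ is $\ker p'(\rho')$. A convex manifold without boundary is open in its affine hull. By connectedness, the fiber equals $U\cap(\rho'+\ker p'(\rho'))$.

*Step 2: $D=O(t)$ for each fixed $\rho\in U$.* By the constant rank theorem, $p$ maps a neighborhood of $\rho$ openly onto a submanifold. For small $t$, the nearest point to $q=\Sigma(t,\rho)$ on this submanifold can be written as $p(\rho')$, where $\rho'\to\rho$ as $t\downarrow0$. The vector $v=q-p(\rho')$ is orthogonal to the range of $p'(\rho')$, so it lies in $\ker p'(\rho')$.

Suppose that $v\ne0$. Put $\rho''=\rho'+\epsilon v/\|v\|$, with $\epsilon>0$ fixed and so small that $\rho''\in U$. Step 1 gives $p(\rho'')=p(\rho')$. By the error bound,

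$$\langle\rho'',v\rangle=\langle\rho'',q\rangle-h(\rho'')\le\|\rho''\|\operatorname{dist}(q,Q)\le Ct .$$

On the other hand, $\langle\rho,v\rangle\ge0$ by Proposition 3.1(b). Hence

$$\langle\rho'',v\rangle\ge(\epsilon-\|\rho'-\rho\|)\|v\| .$$

It follows that $v=O(t)$. Since $\partial_\rho\Sigma$ is bounded by (P1), equation (12) and (P3) give $D=O(t)$.

*Step 3: uniform estimates.* By (P1), $\Sigma(t,\rho)=\sum_{j\ge0}c_j(\rho)t^{j/N}$ for small $t$. Step 2 says that $\partial_t\Sigma$ stays bounded as $t\downarrow0$ for each $\rho$. Hence $c_j\equiv0$ for $0<j<N$, and

$$\Sigma(t,\rho)=p(\rho)+t\,\Xi(t^{1/N},\rho)$$

with $\Xi$ analytic. Uniformly for $\rho$ in a smaller concentric ball, we obtain

$$\Sigma-p=O(t),\qquad D=O(t),\qquad\partial_\rho\Sigma-p'=O(t). \tag{13}$$

*Step 4: the linearization error.* Let $\rho$ lie in this smaller ball, and now take $v=q-p(\rho)$. By (13) and (P3), the vector $w=-t^{-1}(T(q)-T'(q)v)$ is $O(t)$. Equations (12) and (13) then give

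$$q+D=p(\rho)+\partial_\rho\Sigma\,w=p(\rho+w)+O(t^2).$$

Put $\tilde p=p(\rho+w)$. Then $q-\tilde p=O(t)$ and

$$q+\alpha D=\tilde p+(1-\alpha)(q-\tilde p)+O(t^2).$$

For small $t$ we have $\rho+w\in U$. Applying (P3) at $\rho+w$ and using the Lipschitz continuity of $T$, we find

$$T(q+\alpha D)=(1-\alpha)T(q)+O(t^2).$$

Finally, $D=s'(\zeta)d$. Hence $d=O(t)$ and $s(\zeta+\alpha d)=q+\alpha D+O(t^2)$. This proves (11) on the smaller ball. $\square$
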